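# Stability at the saturation rate and the delay-optimal threshold for distributed opportunistic scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $K$ identical users with Poisson arrivals of rate $\lambda$ who share a slotted collision channel. A user transmits when it has a packet and its capacity exceeds a common threshold, which happens with probability $p$. The queues are stable below the saturation rate $s=p(1-p)^{K-1}$ and unstable above it. We ask whether the mean delay $W$ must diverge as $\lambda$ reaches $s$, and show that it need not.

For a time independent channel and every $K\ge2$, the system is stable at $\lambda=s$ if and only if $\Theta=(K-1)p+s/2>1$, and $(s-\lambda)W\to(1-\Theta)^+$ as $\lambda\uparrow s$. For $K\ge4$ and $p\ge 1/(K-2)$, the mean delay is finite even at $\lambda=s$. For a Gilbert–Elliott channel with fixed transition probabilities and bounded $Kp$, this finiteness persists with $2$ replaced by a larger constant.

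Finally, we fix such a channel and a total load below $1/e$, and let $K\to\infty$. Among common fixed thresholds, the lowest stable one, which lies exactly on the stability boundary, asymptotically minimizes the mean delay. We find that minimum. It is less than half the delay of the usual choice $p=1/K$.

## 1 Introduction

Threshold scheduling lets many users exploit multiuser diversity without coordination. Shmuel, Cohen and Gurewitz [1] study it over a Good–Bad Markov channel. They choose the threshold for backlogged users, so that one user in $K$ exceeds it on average. They then keep that threshold for users with random arrivals, and approximate the delay at loads up to $0.999/e$.

This raises a question. Users with empty queues are silent, so a lower threshold should shorten the delay. But it also reduces the saturation rate, and moves the system towards instability. How far should the threshold be lowered? Experience with single queues suggests stopping well before the saturation rate meets the arrival rate. We show that, for many users, it is asymptotically optimal to go all the way.

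The reason is that the threshold of [1] sits at a balance point. A single empty queue gives up service at rate $s$, and its silence gives each other queue extra service at rate $sp/(1-p)$. These effects cancel exactly at $p=1/K$. With a slightly lower threshold, visits to zero drain the system, and this can stabilize it with no spare service rate at all.

Section 2 reviews earlier work, Section 3 collects tools, and Section 4 defines the model. Section 5 treats stability at the saturation rate, and Section 6 the choice of threshold. The longer proofs are in the appendices.

### 1.1 Main Contributions

- For a time independent channel we give the exact condition for stability at $\lambda=s$ and the exact heavy traffic constant, for all $K\ge2$ and all $p$ (Theorem 1).
- For the time dependent channel we give a sufficient condition for stability at $\lambda=s$ with any prescribed number of finite moments (Theorem 2).
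- For a fixed time dependent channel and a fixed total load below $1/e$, we determine the asymptotically optimal thresholds and their mean delay as $K\to\infty$ (Theorem 3). No independence between the queues is assumed.

## 2 Related Work

### 2.1 Scheduling and queueing systems

The threshold algorithm is due to Qin and Berry [2]. Over a time independent channel its queues are those of buffered slotted ALOHA. Their stability off the boundary, and the comparison with a backlogged system, go back to [3–5].

The mean delay is known exactly for two symmetric users [6]; see also [7] for two users with Good and Bad channels. For more users, approximations such as [1, 8] are used. We know of no earlier result giving stability of this system on the boundary. By Theorem 1 it never occurs for two users on a time independent channel, the case that had been solved.

### 2.2 Large populations

Analyses that assume a constant collision probability, such as [1, 9], give a delay that decreases with $p$. The value in Theorem 3 is what that assumption predicts, if one selects the smaller of its two solutions.

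Bordenave, McDonald and Proutière [10] derived the mean field equations used below. Their main theorem assumes that the attempt probabilities sum to at most one. Their stationary limit theorem assumes tightness and a globally stable equilibrium. At our optimum $Kp>1$ and a saturated equilibrium is present, so tightness is the main thing to prove.

### 2.3 Reflected processes

Quadratic test functions for zero-drift walks in the quarter plane appear in [11]. Appendix A uses a form of the basic adjoint relationship [12], and an analogue of the corner property of Reiman and Williams [13]. Existing results on semimartingale reflected Brownian motion do not apply directly: for $p>1/K$ the corresponding Brownian system breaks down in finite time [14].

## 3 Preliminaries

For $x\in\mathbb R_+^K$, let $|x|$ be the Euclidean norm, $\sigma=\sum_i x_i$, and $I$ the number of zero coordinates. A prime denotes the next slot, and $Lf$ is the expected one-slot change of $f$. The positive constants $c,C$ may change from line to line.

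### 3.1 Averaging over a Markov environment

We use the standard Poisson equation device. Suppose a finite ergodic chain generates the random inputs of each slot, $J$ is its state before the slot, and $(Q,J)$ is a stationary chain driven by these inputs. Let $\zeta(x)$ be a function of the inputs with stationary mean zero for each fixed $x$, and let $\zeta_t(x)$ be its value $t$ slots later.

Put $\phi(x,J)=\sum_{t\ge0}E_J\zeta_t(x)$. Then $E[\zeta(Q)+\phi(Q,J')\mid Q,J]=\phi(Q,J)$. Hence, when the terms are integrable,
$$E\zeta(Q)=E[\phi(Q',J')-\phi(Q,J')].\tag{1}$$

### 3.2 A single queue

Let $q'=(q-S)^++A$, where $A$ is Poisson, $S\in\{0,1\}$ is modulated by a finite ergodic chain, and $\epsilon=ES-EA>0$. The stationary law has an exponential tail. If the services are i.i.d. with a fixed law, Kingman's bound gives $P(q>x)\le Ce^{-c\epsilon x}$ uniformly as $\epsilon\downarrow0$ [15].

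## 4 Model Description

There are $K\ge2$ users. Their channel states are independent Good–Bad Markov chains with switching probabilities $\alpha,\beta\in(0,1)$. Given the states, the capacities are independent Gaussian variables whose parameters depend on the state.

Let $X_i$ indicate that user $i$ exceeds the threshold. We identify the threshold with the stationary probability $p=EX_i\in(0,1)$. The channel is *time independent* if the $X_i(t)$ are i.i.d.

The arrivals $A_i$ are independent Poisson variables with mean $\lambda$. As in [1], a successful slot carries one packet:
$$Q'=Q-D+A,\qquad D_i=X_i1_{\{Q_i>0\}}\prod_{j\ne i}\big(1-X_j1_{\{Q_j>0\}}\big).$$
Let $J$ be the vector of channel states in the preceding slot. The chain $(Q,J)$ is irreducible, and we call it *stable* if it is positive recurrent. By Little's law the mean delay is $W=EQ_1/\lambda$. We set $W=\infty$ for an unstable system.

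### 4.1 Time dependent channel

Let $\theta=|1-\alpha-\beta|$. In either state the exceedance probability is at most $Cp$. Given $J$, the users are independent and
$$P_J(X_i(t)=1)=p\,(1+O(\theta^t)),\tag{2}$$
with constants depending only on $\alpha,\beta$.

### 4.2 Backlogged system

Put $S_i=X_i\prod_{j\ne i}(1-X_j)$, $s=ES_i=p(1-p)^{K-1}$ and $\epsilon=s-\lambda$. With the queues frozen at $x$, the stationary mean of $D_i$ is
$$\bar D_i(x)=s(1-p)^{-I}1_{\{x_i>0\}}.$$

**Lemma 1.** *The dynamics is monotone in the initial queues and in the arrivals. The system is unstable for $\lambda>s$, and stable with all moments finite for $\lambda<s$. As $\lambda\uparrow s$:*

1. *If the system is stable at $s$, then $E|Q|^k$ increases to its value at $s$ and the stationary laws converge. Otherwise $|Q|\to\infty$ in probability.*
2. *For a time independent channel, $\epsilon^2E|Q|^2$ is bounded.*

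*Proof.* If $x\le\tilde x$ and $x_i=\tilde x_i>0$, a departure from queue $i$ in state $\tilde x$ implies one in state $x$. This gives monotonicity.

Since $Q_i'\le(Q_i-S_i)^++A_i$, Section 3.2 gives stability and the moment bounds for $\lambda<s$. For $\lambda>s$, large initial queues never empty with positive probability.

By Fatou's lemma, any pointwise limit of the stationary laws is a finite subinvariant measure at $\lambda=s$, hence invariant. It is therefore zero unless that chain is stable. In the stable case, monotonicity gives tightness and convergence of the moments. ∎

## 5 Stability at the saturation rate

Define
$$\Sigma=s\,\mathrm{Id}+\sum_{t\in\mathbb Z}\mathrm{Cov}(S(0),S(t)),\qquad \mathcal A=\tfrac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_j .$$
The matrix $\Sigma$ is positive definite and invariant under permutations of the users. Let $S_{ij}$ indicate that exactly users $i$ and $j$ exceed the threshold, and put
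$$r=\min_J\frac{\sum_{t\ge0}e^{-st}E_JS_{12}(t)}{\sum_{t\ge0}e^{-st}E_JS_1(t)}.$$
For a time independent channel, $\Sigma=2s\,\mathrm{Id}-s^2\mathbf 1\mathbf 1^T$ and $r=p/(1-p)$.

**Proposition 1.** *Let $k\ge0$ be an integer. Suppose a homogeneous polynomial $V$ of degree $k+2$ satisfies:*

1. *$\partial_iV\ge0$ on $\mathbb R^K_+$ for every $i$;*
2. *$\partial_iV\le r\sum_{j\ne i}\partial_jV$ on each face $\{x_i=0\}$;*
3. *$\mathcal AV<0$ on $(0,\infty)^K$.*

*Then the system is stable at $\lambda=s$, and $E|Q|^k<\infty$ there.*

Such a $V$ need not be a Lyapunov function, since its drift can be large and positive when several queues are empty. The proof, in Appendix A, rescales the stationary laws as $\lambda\uparrow s$ and shows that these states make no positive contribution in the limit.

**Corollary 1.** *If $\Sigma_{12}<0$ and $(K-k-2)r\ge1$, the system is stable at $\lambda=s$ with $E|Q|^k<\infty$.*

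*Proof.* Take $V=e_{k+2}$, the elementary symmetric polynomial. On $\{x_i=0\}$ we have $\partial_iV=e_{k+1}$ and $\sum_{j\ne i}\partial_jV=(K-k-2)e_{k+1}$. As $V$ is multilinear, $\mathcal AV=\Sigma_{12}\sum_{i<j}\partial_i\partial_jV$, which is negative in the open orthant. ∎

### 5.1 Stability – time independent channel

**Theorem 1.** *Let the channel be time independent, and let $\Theta=(K-1)p+s/2$.*

*(a) The system is stable at $\lambda=s$ if and only if $\Theta>1$.*

*(b) $\lim_{\lambda\uparrow s}(s-\lambda)W=(1-\Theta)^+$.*

*(c) If $(K-k-1)p\ge1$ for an integer $k\ge0$, then $E|Q|^k<\infty$ at $\lambda=s$. In particular, if $(K-2)p\ge1$, the mean delay has a finite limit as $\lambda\uparrow s$.*

For instability we must control the states with two or more empty queues. The next lemma is proved in Appendix B.

**Lemma 2.** *Let the channel be time independent and $(K-1)p<1$. There are $\delta\in(0,1/2)$ and a function $0\le U\le C\sigma^{2-\delta}$ on $\mathbb Z_+^K$ such that, for all $\lambda\le s$ and $x\ne0$,*
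$$LU\ge c\,\sigma1_{\{I\ge2\}}-C\sigma^{1-\delta}1_{\{I\ge1\}}-C(1+\epsilon\sigma)^{1+\delta}\sigma^{-\delta}.$$

*Proof of Theorem 1.* Part (c) follows from Corollary 1 and Lemma 1. For the other parts let $H_q=q\sigma^2+(1-Kq)|x|^2$. Direct calculation gives
$$\partial_iH_q=2q\sigma+2(1-Kq)x_i,\quad \mathbf 1\cdot\nabla H_q=2\sigma,\quad \mathcal AH_q=2Ks\big(1-(K-1)q-\tfrac s2\big).\tag{3}$$
Hence $\partial_iH_q=\frac q{1-q}\sum_{j\ne i}\partial_jH_q$ on $\{x_i=0\}$.

*The case $\Theta>1$.* Proposition 1 applies with $k=0$ and $V=H_q$, where $q=\min\{p,1/(K-1)\}$. So the system is stable at $s$. By Lemma 1, $\epsilon|Q|$ tends to zero in probability and is bounded in $L^2$. Thus $\epsilon W\to0$.

*Instability for $\Theta\le1$.* Now $(K-1)p<1$, so $H=H_p$ is comparable to $\sigma^2$. Also $\nabla H\cdot(s\mathbf 1-\bar D)=0$ when $I\le1$. If some queue is empty, every nonempty queue has drift at most $-sp/(1-p)$. So for $1<\gamma\le2$ and $x\neq0$,
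$$L|x|^\gamma\le C\sigma^{\gamma-2}-c\,\sigma^{\gamma-1}1_{\{I\ge1\}}.\tag{4}$$

Set $\lambda=s$ and $F(z)=z-z^{1-\delta/4}$. For large $\sigma$, (3) gives
$$\mathcal AF(H)=F'(H)\mathcal AH+\tfrac12F''(H)\nabla H^T\Sigma\nabla H\ge c\,\sigma^{-\delta/2}.$$
The third derivatives of $F(H)$ are $O(\sigma^{-1})$. Therefore, for large $\sigma$,
$$LF(H)\ge c\,\sigma^{-\delta/2}-C1_{\{I\ge1\}}-C\sigma1_{\{I\ge2\}}.$$
Let $f=F(H)+C_1U-C_2|x|^{2-\delta}$, choosing first $C_1$ and then $C_2$ large. By Lemma 2 and (4), $Lf\ge0$ outside some finite set $\{\sigma\le R\}$. Moreover $f/H\to1$ at infinity.

Suppose the system is stable. Then the hitting time $T$ of that set has finite mean from every $x$. Let $Z_i$ be the centered walk with steps $A_i-S_i$. Comparison with the single queue gives
$$\sup_{t\le T}Q_i(t)\le x_i+1+2\sup_{t\le T}|Z_i(t)|.$$
The right side is square integrable, by Doob's inequality and Wald's identity. Optional stopping now gives $f(x)\le\max_{\sigma\le R}f$ for every $x$, which is false.

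*The limit for $\Theta\le1$.* By Lemma 1, $\sigma\to\infty$ in probability as $\lambda\uparrow s$. By (4) with $\gamma=2$, $E[\sigma;I\ge1]$ is bounded. Hence $P(I\ge1)$ and $E[\sigma^{1-\delta};I\ge1]$ tend to zero.

Since $\epsilon\sigma$ is bounded in $L^2$, Lemma 2 and $ELU=0$ give $E[\sigma;I\ge2]\to0$. Finally,
$$0=ELH=2Ks(1-\Theta)-2\epsilon E\sigma+O\big(\epsilon+P(I\ge1)+E[\sigma;I\ge2]\big),$$
and $E\sigma=K\lambda W$. ∎

**Remark 1 (The critical threshold).** The index $\Theta$ increases with $p$. For $K=2$ it is always below one. For $K\ge3$ it crosses one at a point $p_c\in(1/K,1/(K-1))$. We have $p_c\approx0.467$ for $K=3$, and $1/p_c=K-1+1/(2e)+o(1)$ for large $K$. So setting the threshold as if there were one user fewer makes the system stable at its own saturation rate. For $K\ge4$, two users fewer make the mean delay finite there.

### 5.2 Stability – time dependent channel

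**Theorem 2.** *Fix $\alpha,\beta\in(0,1)$ and $\bar\tau>1$. There is a constant $k_0$ with the following property. If $k\ge0$ is an integer, $Kp\le\bar\tau$ and $(K-k-k_0)p\ge1$, then the system is stable at $\lambda=s$ with $E|Q|^k<\infty$.*

*Proof.* The hypotheses force $K>k_0$ and $1\le Kp\le\bar\tau$, so we may take $K$ large. By (2),
$$E_JS_1(t)=s(1+O(\theta^t)),\qquad E_JS_{12}(t)=\frac{sp}{1-p}(1+O(\theta^t)).$$
Since $\sum_te^{-st}\ge1/s\ge K$, we get $r=p(1+O(1/K))$. Hence $1/r\le1/p+C$.

For $t\ge1$ let $\gamma_t=\mathrm{Cov}(X_1(0),X_1(t))=O(p^2\theta^t)$. Independence of the users gives
$$E[S_1(0)S_2(t)]=\big(p(1-p)-\gamma_t\big)^2\big((1-p)^2+\gamma_t\big)^{K-2}=s^2\big(1+O(\theta^t/K)\big).$$
As $S_1S_2=0$, it follows that $\Sigma_{12}=-s^2(1+O(1/K))<0$. Apply Corollary 1. ∎

**Remark 2 (Tails).** At $\lambda=s$ some moment is always infinite. By the functional central limit theorem, queues that all exceed a large $x$ all exceed $2x$ after $\lceil x^2\rceil$ slots with probability at least $c$. So any stationary law satisfies $P(\min_iQ_i>2x)\ge cP(\min_iQ_i>x)$.

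## 6 Performance analysis – choice of the threshold

Fix $\alpha,\beta\in(0,1)$ and let $K\to\infty$ with $K\lambda\to\Lambda\in(0,1/e)$. Let $\tau_-<1<\tau_+$ be the roots of $\tau e^{-\tau}=\Lambda$. Stability requires $\lambda\le s$, which confines the limit points of $Kp$ to $[\tau_-,\tau_+]$.

**Theorem 3.** *In this setting, suppose that $\lambda\le s$ and $Kp\to\tau$.*

*(a) $\liminf W/K\ge e^{\tau_-}/(\tau-\tau_-)$, read as $\infty$ if $\tau=\tau_-$.*

*(b) If $\tau=\tau_+$, the system is stable for large $K$, and*
$$\frac WK\to\frac{e^{\tau_-}}{\tau_+-\tau_-}.$$
*This includes the case $\lambda=s$.*

Thus thresholds with $\lambda\le s$ asymptotically minimize the mean delay if and only if $Kp\to\tau_+$. One such choice is the larger root of $p(1-p)^{K-1}=\lambda$, although every larger $p$ is unstable.

Compared with $p=1/K$, the delay is asymptotically smaller by a factor of at least $(\tau_+-\tau_-)/(1-\tau_-)$. The logarithmic mean of $\tau_-$ and $\tau_+$ is one, so $\tau_-+\tau_+>2$ and this factor exceeds two. At the load $0.15$ simulated in [1] it is about $3.4$.

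### 6.1 The mean field limit

Let $Y_k$ be the fraction of queues with at least $k$ packets. The vector $Y$ lies in $\mathcal Y=\{1=y_0\ge y_1\ge\dots\ge0\}$, which is compact for the norm $\sum_k2^{-k}|y_k|$. Let $\Phi_t$ be the flow of the Lipschitz system [10]
$$\dot y_k=\Lambda(y_{k-1}-y_k)-\tau e^{-\tau y_1}(y_k-y_{k+1}),\qquad k\ge1.\tag{5}$$
Put $\mathcal E=\bigcap_{t\ge0}\Phi_t(\mathcal Y)$ and $\rho=\tau_-/\tau$.

**Lemma 3.**

1. *For each closed $\mathcal B\subset\mathcal Y$ disjoint from $\mathcal E$, there is an integer $T$ such that $P(Y(TK)\in\mathcal B)\to0$ uniformly in the initial state.*
2. *$\mathcal E$ has a least element $y^*$. If $\rho<1$ then $y_k^*=\rho^k$. If $\rho=1$ then $\sum_ky^*_k=\infty$.*
3. *If $y\in\mathcal E$ and $y_1=y_1^*$, then $y=y^*$. If $y\in\mathcal E$ and $y_1=1$, then $y=\mathbf 1$.*

*Proof.* Condition on the queues and the current channel states. Then $K$ times the expected change of $Y_k$ is
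$$K\lambda(Y_{k-1}-Y_k)-\sum_{i:Q_i=k}P(D_i=1\mid Q,J')+O(1/K).$$
Altering one queue changes this by $O(1/K)$.

In a block of $\ell=\lceil\sqrt K\rceil$ slots, the number of arrivals and departures has second moment $O(\ell^2)$. We may therefore freeze the queues at the start of the block and apply (2). The increment of $Y_k$ over the block then has conditional mean $\ell/K$ times the right side of (5), up to $o(\ell/K)$. Its second moment is $O(\ell^2/K^2)$. These estimates are uniform in $k$ and in the state.

Doob's and Gronwall's inequalities give $Y(\lfloor TK\rfloor)-\Phi_T(Y(0))\to0$ in probability, uniformly in the initial state. It follows from Lemma 1 that the flow preserves $\mathcal Y$ and its order. The compact sets $\Phi_T(\mathcal Y)$ decrease to $\mathcal E$. This proves 1, and also gives $\Phi_t(\mathcal E)=\mathcal E$.

By monotonicity, the solution started from empty queues increases to the least fixed point $y^*$, and $y\ge y^*$ on $\mathcal E$. Summing (5) shows that the fixed points with $y_k\to0$ are exactly the sequences $y_k=y_1^k$ with $y_1<1$ and $\tau y_1\in\{\tau_-,\tau_+\}$. This proves 2.

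For 3, let $z$ be either of the fixed points $y^*$ and $\mathbf 1$. Suppose $y\in\mathcal E$ agrees with $z$ up to index $k\ge1$. The point $y$ is reached at a positive time by a trajectory in $\mathcal E$, and the $k$th coordinate of that trajectory is extremal there. So $\dot y_k=0$, and (5) forces $y_{k+1}=z_{k+1}$. ∎

### 6.2 Delay at the stability boundary

Let $\iota=I/K=1-Y_1$, and define
$$G(\iota)=\frac{(1-\iota)e^{\tau_+\iota}-1}{\iota},\qquad G(0)=\tau_+-1 .$$
For $\rho=\tau_-/\tau_+$, the continuous function $G$ is positive on $[0,1-\rho)$ and vanishes at $1-\rho$.

The mean field equations alone cannot exclude the saturated point $\mathbf 1$. The following lemma, proved in Appendix C, does so.

**Lemma 4.** *If $\lambda=s$ and $Kp\to\tau_+$, then $\limsup EQ_1^2<\infty$ and $E[\iota G(\iota)]\to0$.*

*Proof of Theorem 3.* By Lemma 3, every limit of the stationary laws of $Y$ is carried by $\mathcal E$. Since $EQ_1=\sum_{k\ge1}EY_k$, we get $\liminf EQ_1\ge\rho/(1-\rho)$. Dividing by $K\lambda\to\tau_-e^{-\tau_-}$ proves (a).

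For (b), Theorem 2 gives stability at $s$ for large $K$. Since $Ks\to\Lambda$, monotonicity reduces the upper bound to the case $\lambda=s$.

By Lemmas 3 and 4, each limit law is carried by $\{y^*,\mathbf 1\}$. The bound on $EQ_1^2$ excludes $\mathbf 1$ and makes $Q_1$ uniformly integrable. Hence $EQ_1\to\rho/(1-\rho)$. ∎

## 7 Conclusions

Under threshold scheduling, delay need not diverge at the saturation rate. For a time independent channel we found exactly when the system is stable there. For a fixed Gilbert–Elliott channel and a fixed total load below $1/e$, the lowest stable threshold asymptotically minimizes the mean delay.

Two questions remain open. With channel memory our stability condition is only sufficient, and we do not claim that the moment conditions are sharp. Note also that the boundary threshold optimizes the mean only. It leaves no margin for extra load, and its queues have heavy tails.

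## Appendix A. Proof of Proposition 1

Suppose the conclusion fails. Let $\lambda\uparrow s$ and put $m=E|Q|^k$, with $m=1$ if $k=0$. By Lemma 1, $P(|Q|\le M)=o(m)$ for every $M$. Hence $E(1+|Q|)^{k-1}=o(m)$. Write
$$\Delta=Q'-Q=(A-\lambda\mathbf 1)-(S-s\mathbf 1)+B,\qquad B=S-D-\epsilon\mathbf 1 .$$

**Step 1: a balance equation.** Let $f$ be smooth on $\mathbb R_+^K\setminus\{0\}$ and homogeneous of degree $k+2$. Set $f$ and its derivatives to zero at the origin. Expand $E[f(Q')-f(Q)]=0$ to second order. The remainder is $o(m)$.

Let $\phi(J)=\sum_{t\ge0}E_J[S(t)-s\mathbf 1]$. By (1),
$$E[\nabla f(Q)\cdot(S-s\mathbf 1)]=E[\Delta^T\nabla^2f(Q)\,\phi(J')]+o(m).$$
So $\nabla^2f(Q)$ is paired with the matrix $\frac12\Delta\Delta^T-\Delta\phi(J')^T$.

When $I=0$ we have $\Delta=A-S$. With this substitution, the symmetric part of the matrix has stationary mean $\Sigma/2+O(\epsilon)$. A second use of (1) replaces the matrix by its mean, at a cost $o(m)$. Therefore
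$$E[\mathcal Af(Q)+\nabla f(Q)\cdot B]=o(m)+O\big(E[|Q|^k;I\ge1]\big).\tag{6}$$

**Step 2: the limit.** If $Q_j>0$ then $B_j\le-\epsilon$. If also $Q_i=0$, then $B_j\le-\epsilon-S_{ij}$. Taking $f=|x|^{k+2}$ in (6) therefore gives
$$E\big[|Q|^{k+1}(\epsilon+1_{\{I\ge1\}})\big]=O(m).$$
In particular $E[|Q|^k;I\ge1]=o(m)$.

Write $\hat x=x/|x|$, and note that $|B|\le C(\epsilon+1_{\{I\ge1\}})$. Along a subsequence, the limits
$$\nu(\varphi)=\lim\tfrac1mE[|Q|^k\varphi(\hat Q);Q\ne0],\qquad b(\varphi)=\lim\tfrac1mE[|Q|^{k+1}\varphi(\hat Q)B;Q\neq0]$$
define a probability measure $\nu$ and a finite vector measure $b$ on the nonnegative part of the unit sphere. They satisfy
$$\int\mathcal Af\,d\nu+\int\nabla f\cdot db=0.\tag{7}$$
Also, $b_j\le0$ on $\{x_j>0\}$.

**Step 3: $\nu$ is carried by the open orthant.** Take $f=\delta|x|^{k+2}e^{-\hat x_i/\delta}$. On the sphere, uniformly for small $\delta$, we have $|\nabla f|\le C$ and
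$$\mathcal Af\ge\frac{\Sigma_{ii}}{2\delta}1_{\{x_i=0\}}-C.$$
Letting $\delta\to0$ in (7) gives $\nu\{x_i=0\}=0$.

**Step 4: $b_i$ vanishes on $\{x_i=x_j=0\}$ for $j\ne i$.** Let $\Sigma_2$ be the $2\times2$ principal block of $\Sigma$, and put $\|z\|^2=z^T\Sigma_2^{-1}z$. On $\mathbb R_+^2$ define
$$\psi(y)=\delta\log\|y+\delta\mathbf 1\|.$$
Then $\mathrm{tr}(\Sigma_2\nabla^2\psi)=0$ and $\nabla\psi(0)=(\frac12,\frac12)$. Also $|\nabla^n\psi|\le C\delta(\delta+|y|)^{-n}$ for $n=1,2$.

Take $f=|x|^{k+2}\varphi(\hat x)\psi(y)$, where $\varphi$ is smooth and $y=(\hat x_i,\hat x_j)$. On the sphere, the Jacobian of $y$ is the coordinate projection plus $O(|y|)$. Hence
$$|\mathcal Af|\le\frac{C\delta}{\delta+|y|}+C\delta\log\frac1\delta .$$
By Step 3, $\int\mathcal Af\,d\nu\to0$ as $\delta\to0$.

Meanwhile $\partial_if$ and $\partial_jf$ converge boundedly to $\frac12\varphi1_{\{y=0\}}$, and the other derivatives converge boundedly to zero. So (7) gives $b_i+b_j=0$ on $\{y=0\}$. Exchanging users $i$ and $j$ fixes this set pointwise and preserves the stationary law. Thus $b_i=b_j=0$ there.

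**Step 5: $b_j+rb_i\le0$ on $O_i=\{x_l>0\text{ for all }l\ne i\}$, for $j\ne i$.** Let $g(x)=|x|^{k+1}\varphi(\hat x)$, where $\varphi\ge0$ is smooth with compact support in $O_i$. Put
$$\chi(J)=\sum_{t\ge0}e^{-st}E_J[S_{ij}(t)-rS_i(t)],$$
which is nonnegative by the definition of $r$.

An empty queue stays empty if it has no arrival, an independent event of probability $e^{-\lambda}\ge e^{-s}$. Stationarity and Step 2 give
$$E[g(Q)\chi(J);Q_i=0]=E[g(Q')\chi(J');Q'_i=0]\ge e^{-s}E[g(Q)\chi(J');Q_i=0]-o(m).$$
Since $\chi(J)=E_J[S_{ij}-rS_i+e^{-s}\chi(J')]$, this says
$$E[g(Q)(S_{ij}-rS_i);Q_i=0]\ge-o(m).$$
Where $g(Q)>0$, only queue $i$ can be empty, so $B_j+rB_i\le-(S_{ij}-rS_i)1_{\{Q_i=0\}}$. The claim follows.

**Step 6: contradiction.** Write $db=v\,d|b|$. At almost every point with no zero coordinate, or with at least two, Steps 2 and 4 give $v\le0$. Hence $\nabla V\cdot v\le0$ there.

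If only $x_i$ vanishes, then either $v\le0$, or $v_i>0$ and Step 5 gives
$$\nabla V\cdot v\le v_i\Big(\partial_iV-r\sum_{j\ne i}\partial_jV\Big)\le0.$$
So $\int\nabla V\cdot db\le0$. By Step 3, $\int\mathcal AV\,d\nu<0$. This contradicts (7). ∎

## Appendix B. Proof of Lemma 2

Let $\bar B=s\mathbf 1-\bar D$. Suppose $I\ge1$, and let $Z$ be a set of $n\le K-1$ queues containing all the empty ones. Then
$$\sum_{i\in Z}\bar B_i=s\big(n-(n-I)(1-p)^{-I}\big)\ge c_0>0,\tag{8}$$
because $n(1-p)^I\ge n-nIp>n-I$.

For $M\ge2$ and $0<\delta<1/2$, define
$$\Psi=\sum_{i<j}\big(a^{1-\delta}+\delta v^2a^{-1-\delta}\big),\qquad a=M+x_i+x_j,\quad v=x_i-x_j .$$
Let $w$ be $M$ plus the second smallest coordinate of $x$. The derivatives of $\Psi$ of order $n=1,2,3$ are $O(w^{1-\delta-n})$, uniformly in $\delta$ and $M$.

On each summand $\mathcal A$ acts as $2s(1-s)\partial_a^2+2s\partial_v^2$, and the result is at least $2s\delta a^{-1-\delta}$. Hence $\mathcal A\Psi\ge c\delta w^{-1-\delta}$. Also
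$$\partial_i\Psi=\sum_{j\ne i}\big(M+\max\{x_i,x_j\}\big)^{-\delta}+O(\delta w^{-\delta}).$$
With $Z_t=\{i:x_i\le t\}$, it follows for $I\ge1$ that
$$\bar B\cdot\nabla\Psi=\int_0^\infty\frac{\delta(|Z_t|-1)}{(M+t)^{1+\delta}}\sum_{i\in Z_t}\bar B_i\,dt+O(\delta w^{-\delta})\ge(c_0-C\delta)w^{-\delta}-C\sigma^{-\delta}.$$
Here we used (8) for $t<\max_ix_i$.

Choose $\delta$ small and then $M$ large. Expand $L\Psi$ to second order when $I=0$, and to first order when $I\ge1$. This gives
$$L\Psi\ge cw^{-1-\delta}-C\epsilon w^{-\delta}-C\sigma^{-\delta}1_{\{I\ge1\}}.$$

Set $U=\sigma\Psi$, so that $LU=\sigma L\Psi+\Psi L\sigma+O(w^{-\delta})$. For $x\neq 0$ we have $\Psi\le C\sigma^{1-\delta}$, $w\le C\sigma$ and $|L\sigma|\le C(\epsilon+1_{\{I\ge1\}})$. Therefore
$$LU\ge c\,\sigma w^{-1-\delta}-C(1+\epsilon\sigma)w^{-\delta}-C\sigma^{1-\delta}1_{\{I\ge1\}}.$$

If $I\ge2$ then $w=M$, so half of the first term is at least $c\,\sigma1_{\{I\ge2\}}$. The other half absorbs the second term unless $w\ge c\,\sigma/(1+\epsilon\sigma)$. In that case the second term has size at most $C(1+\epsilon\sigma)^{1+\delta}\sigma^{-\delta}$. ∎

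## Appendix C. Proof of Lemma 4

Constants here do not depend on $K$. By Theorem 2, the system is stable with finite fourth moments for large $K$. Put
$$N_j=\frac1K\sum_iQ_i^j,\qquad m=1+EN_2,\qquad \tilde m=E[(1+N_3)\iota],\qquad h=(1-p)^{-I}-1.$$
Then $c\iota\le h\le C\iota$ and $\bar D_i=\lambda(1+h)1_{\{Q_i>0\}}$. Given the state, each fixed moment of $|Q_i'-Q_i|$ is $O(1/K)$.

**Step 1: short queues.** We claim that
$$E[1+N_3;\,Q_1=q]\le C^q\tilde m,\qquad q\ge0.\tag{9}$$
The case $q=0$ holds by exchangeability.

Consider the event that, during $K$ slots, user 1 has no arrival and exactly one exceedance, in a slot where nobody else exceeds. It has probability at least $c$ from every state, and it lowers a nonempty $Q_1$ by one.

For a large constant $M$, any given user exceeds more than $M$ times in these slots with probability at most $c/2$. So the expectation of $1+Q_i(K)^3$ on our event is at least a constant times $1+Q_i(0)^3$. Averaging over $i$ and using stationarity proves (9) by induction.

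**Step 2: removing the channel memory.** Let $f$ be one of $N_1$, $N_4$, $N_2^2$ and $N_1^4$. We claim that
$$E[\nabla f(Q)\cdot(D-\bar D)]=O\big((m+\tilde m)/K^2\big).\tag{10}$$

Let $\phi_i(x,J)=\sum_{t\ge0}\big(E_JD_i(t)-\bar D_i(x)\big)$, with the queues frozen at $x$. It depends on $x$ only through the set of empty queues. By (2), $|\phi_i|\le C/K$. Switching a queue $l\ne i$ between empty and nonempty changes $\phi_i$ by at most $C/K^2$.

By (1), the left side of (10) equals
$$\sum_iE\big[(\partial_if(Q')-\partial_if(Q))\,\phi_i(Q',J')\big]+\sum_iE\big[\partial_if(Q)\,(\phi_i(Q',J')-\phi_i(Q,J'))\big].$$
For each of the four functions, $E\sum_i|\partial_if(Q')-\partial_if(Q)|\le Cm/K$. So the first sum is $O(m/K^2)$.

Queue $l$ switches with conditional probability at most $(C/K)1_{\{Q_l\le1\}}$. Moreover $\sum_i|\partial_if|\le C(1+N_3)$, and $|\partial_if|\le C(1+N_3)/K$ when $Q_i\le1$. So the second sum is at most $CK^{-2}E[1+N_3;Q_1\le1]$ in absolute value. Now (9) gives (10).

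**Step 3: moment relations.** Let $R_f=f(Q')-f(Q)-\nabla f(Q)\cdot(Q'-Q)$. Stationarity and (10) give
$$E[\nabla f\cdot(\bar D-\lambda\mathbf 1)]=ER_f+O\big((m+\tilde m)/K^2\big).$$

For $f=N_4$, the left side is $4\lambda E[hN_3]$ and $ER_f=O(m/K)$. Hence $\tilde m\le Cm$ for large $K$.

For $f=N_2^2$, the left side is $4\lambda E[hN_1N_2]$. Also $ER_f\ge2\lambda EN_2$, since the arrivals have variance $\lambda$. Using $N_2^2\le N_1N_3$ and the Cauchy–Schwarz inequality, we get
$$m-1\le C\big(m\,E[\iota N_1^3]\big)^{1/2}+O(m/K).\tag{11}$$

For $f=N_1$ and $f=N_1^4$ we have $ER_f=O(m/K^2)$. The average of $\bar D_i-\lambda$ over $i$ is $\lambda\iota(G(\iota)+o(1))$, uniformly in the state. Since $N_1^3\le N_3$, we obtain
$$E[\iota G(\iota)]=o(m),\qquad E[N_1^3\,\iota G(\iota)]=o(m).\tag{12}$$
It remains to show that $m$ is bounded.

**Step 4: boundedness.** Suppose $m\to\infty$ along a subsequence. Consider the measures
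$$\xi_K(\cdot)=\tfrac1mE[\iota N_1^3;\,Y\in\cdot\,]$$
on $\mathcal Y$. By Step 3 their masses lie between two positive constants. So they have a nonzero weak limit point $\xi$.

Let $\mathcal B$ be closed and disjoint from $\mathcal E$, and take $T$ from Lemma 3. From any state with $Q_1=q$:

- queue 1 is empty at time $TK$ with probability at most $C^q/q!$, since it needs $q$ exceedances;
- the expectation of $N_1(TK)^9$ is at most $C(1+N_3)^3$;
- $P(Y(TK)\in\mathcal B)=o(1)$, uniformly in the state.

Stationarity, exchangeability, Hölder's inequality and (9) give
$$m\,\xi_K(\mathcal B)\le o(1)\sum_{q\ge0}(C^q/q!)^{1/3}E[1+N_3;Q_1=q]=o(m).$$
So $\xi$ is carried by $\mathcal E$.

By (12), $\int G(1-y_1)\,d\xi=0$. By Lemma 3, the integrand is positive on $\mathcal E\setminus\{y^*\}$. Thus $\xi$ is concentrated at $y^*$.

For every $M$, Hölder's inequality gives $N_1\le M+Y_M^{2/3}N_3^{1/3}$. On the open neighborhood $\{y_M<2\rho^M\}$ of $y^*$ this yields
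$$N_1^3\le4M^3+16\rho^{2M}N_3 .$$
Since $m\to\infty$ and $\tilde m\le Cm$, we get $\xi\{y^*\}\le C\rho^{2M}$. Letting $M\to\infty$ gives $\xi=0$, a contradiction. ∎
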